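\documentclass[10pt,final,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Gc}{\Gamma^{\text{can}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Regret Asymptotically Exceeds Redundancy by at Most One Nat per Parameter in Regular Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a regular $d$-dimensional exponential family on its whole canonical parameter space. If the minimax redundancy is finite, then the minimax regret exceeds it by at most $d+o(1)$ nats as the sample size grows. The Jeffreys integral need not be finite. The constant $d$, twice the classical difference, is attained in every dimension.
\end{abstract}

\section{Preliminaries}

Fix a probability measure $Q$ on $\mathbb{R}^d$ that is not concentrated on a hyperplane. It generates the exponential family
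\[
p_\beta(x)=\frac{dP_\beta}{dQ}=e^{\beta\cdot x-\psi(\beta)},\qquad
\psi(\beta)=\log\int e^{\beta\cdot x}\,dQ,
\]
indexed by $\Gc=\{\beta\mid\psi(\beta)<\infty\}$. The family is \emph{regular} if $\Gc$ is open. Logarithms are natural.

For a set $\mathcal P$ of densities, the \emph{Shtarkov integral} and the \emph{minimax redundancy} are
\[
S(\mathcal P)=\int\sup_{p\in\mathcal P}p,\qquad
C(\mathcal P)=\inf_q\sup_{p\in\mathcal P}D(p\Vert q).
\]
The minimax regret is $\log S$ \cite{Sht}, and $C$ is the capacity of the channel from parameter to data \cite{Hau}. We have $C\le\log S$. Both sides are additive over product families, and $S$ and $e^C$ are subadditive over unions. For $n$ observations from the whole exponential family we write $S_n$, $C_n$ and $R_n=\log S_n$. These are nondecreasing in $n$, and $C_n/n$ is nonincreasing.

The \emph{Jeffreys integral} is $J=\int(\det\nabla^2\psi)^{1/2}d\beta$. When the parameter is confined to a compact convex body in the interior of $\Gc$, we have \cite{Ris,CB,Gru}
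\begin{align}
R_n&=\tfrac d2\log\tfrac n{2\pi}+\log J+o(1),\label{eq:ris}\\
C_n&=\tfrac d2\log\tfrac n{2\pi e}+\log J+o(1).\label{eq:cb}
\end{align}
A guarantee for every sequence then costs half a nat per parameter more than a guarantee in expectation. Both formulas hold for the full multinomial family \cite{XB1,XB2}. Takeuchi and Barron \cite{TB} give further results on regret, including results for whole 1-dimensional families with $J<\infty$.

Gr\"unwald and Harremo\"es \cite{GH} asked what survives without compactness. In dimension one they showed that regret and redundancy are finite together, and that both can be finite while $J=\infty$; see also \cite{Har}. In that case (\ref{eq:ris}) and (\ref{eq:cb}) say nothing. They also report families in higher dimension with finite redundancy and infinite regret. Regret and redundancy have been compared for finite alphabets \cite{DS} and for constrained Gaussian means \cite{Mou}. The question studied here is how far apart they can remain in a regular exponential family of any dimension.

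\section{Results}

\begin{theorem}\label{thm:main}
For a regular $d$-dimensional exponential family with parameter space $\Gc$, either $R_n=C_n=\infty$ for all $n$, or both are finite for all $n$ and
\[
\limsup_{n\to\infty}\,(R_n-C_n)\le d.
\]
\end{theorem}

No smoothness of $Q$ is assumed. By the examples reported in \cite{GH}, one cannot allow arbitrary parameter spaces. The constant cannot be improved.

\begin{theorem}\label{thm:sharp}
For every $d$ there is a regular $d$-dimensional family with $J=\infty$, $R_n=d\log(n/\log n)+O(1)$ and $R_n-C_n\to d$.
\end{theorem}

We also obtain a substitute for (\ref{eq:cb}). Let $h(\beta,\beta')$ be the distance between $\sqrt{p_\beta}$ and $\sqrt{p_{\beta'}}$ in $L^2(Q)$. Let $M(r)$ be the largest number of parameters at mutual distance at least $r$. Hellinger entropy governs the leading order of redundancy under general conditions \cite{HO}. Here it is accurate to an additive constant.

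\begin{corollary}\label{cor}
There is a constant $c_d$ such that every regular $d$-dimensional family with $C_1<\infty$ satisfies $|C_n-\log M(n^{-1/2})|\le c_d$ for all sufficiently large $n$.
\end{corollary}

Theorem \ref{thm:main} has to be asymptotic, as the following family in $\mathbb R^3$ shows. Give weight $e^{-Tl^4}$ to $x_l=(l,l^2,l^3)$, $1\le l\le N$. For $i+1<j<N$ the polynomial with roots $i,i+1,j,j+1$ is nonnegative on the integers. Hence for some $b_{ij}$ exactly these four indices maximize $b_{ij}\cdot x_l-l^4$. At the barycenter of the four points add an atom whose weight is their geometric mean weight divided by $\log N$. Its probability is at most $e^{-c_N|\beta-Tb_{ij}|}/\log N$ for some $c_N>0$. For large $T$ it is at least $1/(5\log N)$ at $\beta=Tb_{ij}$, so $R_1\ge2\log N-\log\log N-O(1)$. But the new atoms together never have probability above $2/\log N$. Mixing the uniform distributions on the old and the new atoms gives $C_1\le\log N+O(1)$.

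The main work is to show that in a fixed family such behavior becomes negligible. Near most parameters, on the scale $n^{-1/2}$, the family is close to a product of 1-dimensional families and a Gaussian location family. A 1-dimensional factor costs at most one nat, and a Gaussian dimension at most half a nat.

\section{Shtarkov Integrals and Nets}

If $C_1=\infty$, then $R_n\ge C_n=\infty$ for all $n$. From now on the family is regular and $C_1<\infty$.

\begin{lemma}\label{lem:poly}
We have $\Gc=\mathbb R^d$, the convex support $\Pi$ of $Q$ is a polytope, and its vertices are atoms. If $\alpha$ is their smallest mass, then $p_\beta\le1/\alpha$ on $\Pi$. In particular $S_n<\infty$.
\end{lemma}

\begin{IEEEproof}
Take $q\ll Q$ with $\sup_\beta D(P_\beta\Vert q)<\infty$. There is $c>0$ such that $P_\beta(B)\ge1/2$ implies $q(B)\ge c$. Choose $r$ with $q\{|x|>r\}<c$. Then $e^{\psi(\beta)}\le2e^{r|\beta|}$ on $\Gc$. By Fatou's lemma $\Gc$ is closed as well as open, so it is $\mathbb R^d$.

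An open halfspace that meets $\Pi$ has probability tending to one as $\beta$ goes to infinity along its normal. It therefore has $q$-mass at least $c$. So $\Pi$ is bounded, and each exposed point of $\Pi$ has $q$-mass at least $c$. There are finitely many such points, and by Straszewicz's theorem $\Pi$ is their convex hull. Finally $e^{\psi(\beta)}\ge\alpha\max_\Pi e^{\beta\cdot x}$.
\end{IEEEproof}

Parameters that are close in Hellinger distance can have very different likelihoods. Nevertheless a Hellinger net nearly attains the maximum likelihood of every sample.

\begin{lemma}\label{lem:net}
Let $\Gamma$ be finite, with every parameter at distance less than $r$ from $\Gamma$. If $\kappa=16(d+1)r^2\le1$, then $S_m\le e^{m\kappa}S_m(\Gamma)$ for all $m$.
\end{lemma}

\begin{IEEEproof}
Let $\psi^*\ge0$ be the convex conjugate of $\psi$. Put $\phi(y,\beta)=\psi^*(y)-\beta\cdot y+\psi(\beta)$, which is convex and lower semicontinuous in $y$. For a sample of size $m$ with mean $y$, the log-likelihood of $\beta$ falls short of the supremum by $m\phi(y,\beta)$. So we need $\min_{\beta\in\Gamma}\phi(y,\beta)\le\kappa$ on $\Pi$. By semicontinuity it suffices to treat interior $y$.

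For $z_i>0$ and a probability vector $\lambda$,
\[
\sum\lambda_iz_i^2-\prod z_i^{2\lambda_i}\le(\max z_i-\min z_i)^2.
\]
Indeed, convexity in $(z_i^2)$ reduces this to two values. For two values, add the same nonnegative expression with the weights exchanged and use the arithmetic-geometric mean inequality. Consequently, if $\beta_0,\dots,\beta_d$ lie within $2r$ of $\beta$, then $\int\prod p_{\beta_i}^{\lambda_i}\,dQ\ge1-2\sum h(\beta_i,\beta)^2\ge1-\kappa/2$. By the minimax theorem,
\[
\min_{y\in\Pi}\max_i\phi(y,\beta_i)=\max_\lambda\Bigl(-\log\int\prod p_{\beta_i}^{\lambda_i}\,dQ\Bigr)\le\kappa.
\]
Helly's theorem now gives $y_\beta\in\Pi$ with $\phi(y_\beta,\beta')\le\kappa$ whenever $h(\beta,\beta')\le2r$.

Let $Y(\beta)$ be the average of the points $y_\gamma$, $\gamma\in\Gamma$, with weights proportional to $(r-h(\beta,\gamma))_+$. Then $Y$ is continuous, and $\phi(Y(\beta),\beta')\le\kappa$ whenever $h(\beta,\beta')\le r$. Taking $\beta'=\beta$ gives
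\[
\beta\cdot(Y(\beta)-y)\ge\psi(\beta)-\beta\cdot y-\kappa,
\]
which is positive for large $|\beta|$. By Brouwer's theorem $Y(\beta)=y$ for some $\beta$. Any $\beta'\in\Gamma$ within $r$ of this $\beta$ will do.
\end{IEEEproof}

\begin{lemma}\label{lem:ent}
There is $c_d$ such that $M(r)\le c_dM(2r)$ for small $r$, and $|R_n-\log M(n^{-1/2})|\le c_d$ for large $n$. In particular $R_n=O(\log n)$.
\end{lemma}

\begin{IEEEproof}
We use minimum distance decoding \cite{Yat}. Group the data into blocks of length $\lceil r^{-2}\rceil$. For parameters at distance at least $r$, the laws of a block mean differ by at least $1-e^{-1/2}>1/3$ in total variation. The difference is attained on a halfspace. By \cite{VC}, a number $b$ of blocks depending only on $d$ estimates all halfspace probabilities within $1/6$, with probability at least $1/2$. This identifies a member of any $r$-separated set, so
\[
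M(r)\le2S_{b\lceil r^{-2}\rceil}<\infty.
\]
Lemma \ref{lem:net}, applied to a maximal $2r$-separated set, gives the first claim. With radius $n^{-1/2}$ it gives $S_n\le e^{16(d+1)}M(n^{-1/2})$. For the reverse bound take $r=2\sqrt{b/n}$ in the display and iterate the first claim.
\end{IEEEproof}

Corollary \ref{cor} follows from this lemma and Theorem \ref{thm:main}. We next treat the two kinds of factors.

\begin{lemma}\label{lem:basic}
For a finite subset of a 1-dimensional exponential family, $\log S-C\le1$. For a finite subset of the Gaussian location family on $\mathbb R^p$, $\log S-C\le p/2$.
\end{lemma}

\begin{IEEEproof}
In the first case apply a randomized probability integral transform to the sufficient statistic. This yields positive densities $p_1,\dots,p_N$ on $[0,1]$ with $p_{i+1}/p_i$ nondecreasing. Let $F_i$ be their distribution functions, $F_{N+1}=0$, and $\tau_i=\max(F_i-F_{i+1})$. For $i<N$ this is a total variation distance. The likelihood is unimodal in $i$, so $\max p_i=p_N+\sum_{i<N}(p_i-p_{i+1})_+$ and
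\begin{equation}\label{eq:tau}
S=\tau_1+\dots+\tau_N.
\end{equation}
Under $p_i$ the variable $F_i(X)$ is uniform. The difference $F_i-F_{i+1}$ is a nonnegative concave function of it, and thus lies above a tent function of height $\tau_i$. Hence $\mathbb E_i\log(F_i-F_{i+1})\ge\log\tau_i-1$. Take the prior $\tau_i/S$. The numbers $F_i(x)-F_{i+1}(x)$, Fisher's fiducial probabilities, sum to at most one. Substituting them for the posterior bounds the mutual information below by $\log S-1$.

In the second case we use the heat kernel argument behind the log-Harnack inequality; cf.\ \cite{BGL}. Let $\varphi$ be the standard normal density, and let $q$ attain $C$. For each mean $u$ in the set, the Donsker--Varadhan inequality gives
\begin{align*}
\log(q*\varphi)(x)&\ge\mathbb E_u\log\varphi(x-X)-C\\
&=\log\varphi(x-u)-p/2-C.
\end{align*}
Maximize over $u$, exponentiate and integrate.
\end{IEEEproof}

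\section{Local Product Structure}

Fix $\eta\in(0,1)$. Constants may depend on $Q$ and $\eta$, and $n$ is large. Put
\[
L=\log n,\qquad\eps=L^{-1},\qquad\delta=L^{-2}.
\]

\subsection{A cone of Poisson processes}

Identify $x\in\Pi$ with $(1,x)\in\mathbb R^{d+1}$, and let $a$ range over the vertices of $\Pi$. The set $K=\{t\mid t\cdot a\ge0\text{ for all }a\}$ is a pointed polyhedral cone. Let $\nu=(4n/\alpha)Q$, and let $\|\cdot\|$ be the $2$-norm with respect to $\nu$. For $t,t'\in K$ put
\[
f_t(x)=e^{-t\cdot x}\in(0,1],\qquad\rho(t,t')=\|f_t-f_{t'}\|.
\]
Distances in $K$ refer to $\rho$. With $t$ we associate the Poisson process of intensity $f_t^2\nu$. Processes with intensities $f^2\nu$ and $g^2\nu$, where $f,g\ge0$, have Hellinger affinity $e^{-\|f-g\|^2/2}$. Their total variation distance is at most $\|f-g\|$.

Three facts will be used repeatedly. A pointwise error $O(1/n)$ has norm $o(\eps)$. Translation by an element of $K$ does not increase distances. Finally, a pointwise totally ordered set of functions of diameter $r$ splits into at most $1+r^2/\zeta^2$ parts of diameter at most $\zeta$, because squared distances are superadditive along it.

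Each $t\in\partial K$ has $f_t=\sqrt{p_\beta}/\max_a\sqrt{p_\beta(a)}$ for some $\beta$. Since the vertices are atoms, this is a Lipschitz function of $\sqrt{p_\beta}$ in $L^2(Q)$. By Lemma \ref{lem:ent}, $\partial K$ has an $\eps$-net $\mathcal L$ with
\begin{equation}\label{eq:bd}
|\mathcal L|\le L^{O(1)}S_n,\qquad\log|\mathcal L|=O(L).
\end{equation}

Let $e_i$ be finitely many generators of $K$. A \emph{direction} is a nonzero vector $v=\sum\kappa_ie_i$ with integers $0\le\kappa_i\le\delta^{-2}$. There are $L^{O(1)}$ directions. The \emph{level} of $t$ in direction $v$ is
\[
s_v(t)=\max\{s\mid t-sv\in K\}=\min_{a:\,v\cdot a>0}\frac{t\cdot a}{v\cdot a}.
\]
When $v$ is understood, $t[s]=t+(s-s_v(t))v$ is the point at level $s\ge0$ on the line through $t$.

If $t\cdot a>0$, some direction satisfies
\begin{equation}\label{eq:dir}
s_v(t)\,v\cdot a\ge(1-\delta)\,t\cdot a.
\end{equation}
To find it, write $t=\sum b_ie_i$ with $b_i\ge0$, and let $b$ be the largest $b_i$ with $e_i\cdot a>0$. Take $\kappa_i=\lfloor b_i/(b\delta^2)\rfloor$ if $e_i\cdot a>0$, and $\kappa_i=0$ otherwise. Then $t-b\delta^2v$ lies in $K$, and its product with $a$ is $O(\delta^2)\,t\cdot a$.

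We also have
\begin{equation}\label{eq:slide}
\rho(t,t[s])\le\rho(t,t')+\eps\quad\text{if }s_v(t)\le s\le s_v(t')/n^2.
\end{equation}
Indeed, $0\le f_t-f_{t[s]}\le1/n$ where $sv\cdot x\le1/n$. Elsewhere $f_{t'}\le e^{-n}$, so $f_t-f_{t[s]}\le|f_t-f_{t'}|+e^{-n}$.

\subsection{Marks}

Parallel lines approach each other as the level rises. We record where this happens with an exponential weights potential, as in prediction with expert advice \cite{LW}. Fix $v$, write $\rho_s(\ell,m)=\rho(\ell+sv,m+sv)$, and for $\ell\in\mathcal L$ put
\[
\Phi_\ell(s)=\log\sum_{m\in\mathcal L}\exp\bigl(-\rho_s(\ell,m)/L^3\bigr).
\]
This is continuous and nondecreasing, with values in $[0,\log|\mathcal L|]$. For each multiple of $L^{-10}$ in its range, choose one $s$ at which that value is taken. These $O(L^{11})$ numbers are the \emph{marks} of $\ell$. On an interval without marks, $\Phi_\ell$ increases by at most $L^{-10}$.

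To each $t\in K$ assign a point $\ell\in\mathcal L$ within $\eps$ of $t[0]$. The marks of $t$ in direction $v$ are those of $\ell$. Note that $\rho(t[s],\ell+sv)\le\eps$ for all $s\ge0$.

\begin{lemma}\label{lem:rigid}
Let $\rho(t,t')\le L^3/2$ and $s,s_v(t),s_v(t')\le\sigma$. Suppose $[s,n^2\sigma]$ contains no mark of $t$ or $t'$. Then, for $F=\{x\mid\sigma v\cdot x\ge1/n\}$,
\[
\|(f_{t[s]}-f_{t'[s]})1_F\|\le4\eps.
\]
\end{lemma}

\begin{IEEEproof}
Let $s'=n^2\sigma$, and let $\ell,\ell'$ be the assigned net points. We have $|f_{t[s']}-f_{t+s'v}|\le(\sigma v\cdot x)e^{-s'v\cdot x}\le n^{-2}$, and likewise for $t'$. Hence $\rho_{s'}(\ell,\ell')\le L^3$. Define a probability vector on $\mathcal L$ by
\[
\pi_\ell(m)\propto\exp(-\rho_{s'}(\ell,m)/L^3),
\]
and $\pi_{\ell'}$ likewise. Then $\pi_\ell\le e^2\pi_{\ell'}$.

The function $\Lambda=(\rho_s^2-\rho_{s'}^2)^{1/2}\le\rho$ is a weighted $2$-norm distance, so it obeys the triangle inequality. We claim that $\pi_\ell\{m\mid\Lambda(\ell,m)>\eps/2\}\le1/50$. The points with $\rho_{s'}(\ell,m)>L^3\log(100|\mathcal L|)$ have mass at most $1/100$. For any other point with $\Lambda(\ell,m)>\eps/2$, the quantity $\xi(m)=(\rho_s-\rho_{s'})(\ell,m)/L^3$ is at least $cL^{-9}$. But
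\[
\sum_m\pi_\ell(m)(1-e^{-\xi(m)})=1-e^{\Phi_\ell(s)-\Phi_\ell(s')}\le L^{-10},
\]
so those points have mass $O(1/L)$. This proves the claim, which also holds for $\ell'$.

Since $(1+e^2)/50<1$, some $m$ is within $\eps/2$ of both $\ell$ and $\ell'$ for $\Lambda$. Thus $\Lambda(t[0],t'[0])\le3\eps$. It remains to note that $f_{t[s']}$ and $f_{t'[s']}$ are at most $e^{-n}$ on $F$.
\end{IEEEproof}

For compact $A\subseteq K$ let $\sigma_v=\max_As_v$. A direction is \emph{wide} on $A$ if $\min_As_v<(1-\delta)\sigma_v$. We call $A$ \emph{quiet} if, for every wide $v$, no $t\in A$ has a mark in $[s_v(t),n^2\sigma_v]$.

\begin{lemma}\label{lem:dec}
Let $A$ be compact and quiet, of diameter at most $L^3/2$, and let $t_0\in A$. There are $k\le d+1$, disjoint sets $E_0,\dots,E_k$, and functions $g_t^i\ge0$ vanishing outside $E_i$, such that the following hold for $t\in A$.
\begin{enumerate}
\item $\|f_t-\sum_{i=0}^kg_t^i\|=O(\eps)$.
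\item For $i\ge1$, $g_t^i$ is a fixed function times $e^{-s_{v_i}(t)v_i\cdot x}$, where $v_i$ is a wide direction.
\item On $E_0$ we have $g_t^0=f_{t_0}e^{-u_t\cdot x}$ and $|u_t\cdot x|=O(\eps)$. The $u_t$ lie in a subspace of dimension $d+1-k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\mu_a=\max_At\cdot a$. Call a vertex wide if $\min_At\cdot a<(1-2\delta)\mu_a$. For a wide vertex, apply (\ref{eq:dir}) at a point where the maximum is attained. We obtain $v$ such that $w=\sigma_vv$ satisfies $w\cdot a\ge(1-\delta)\mu_a$. The inequality $s_v(t)\,v\cdot a\le t\cdot a$ shows that $v$ is wide. Also $w\cdot a'\le\mu_{a'}$ for every vertex $a'$.

Choose wide vertices $a_1,a_2,\dots$, with associated $w_j=\sigma_{v_j}v_j$, for as long as it is possible to have $w_i\cdot a_j\le\delta\mu_{a_j}$ for all $i<j$. The matrix $(w_i\cdot a_j/\mu_{a_j})$ has entries in $[0,1]$. They are at least $1-\delta$ on the diagonal and at most $\delta$ above it. So its leading blocks of size at most $d+2$ have bounded inverses. Its rank is at most $d+1$, and hence the process stops at some $k\le d+1$. It also follows that any vector $z$ with $|z\cdot a|\le\mu_a$ for all $a$ can be written as
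\begin{equation}\label{eq:basis}
z=u+\sum c_iw_i,\qquad u\perp a_1,\dots,a_k,\quad c_i=O(1).
\end{equation}
Let $u_t$ be the vector $u$ obtained from $z=t-t_0$.

Put $F_i=\{x\mid w_i\cdot x\ge1/n\}$ and $E_i=F_i\setminus\bigcup_{j<i}F_j$. Let $t_i$ minimize $s_{v_i}$ on $A$. Lemma \ref{lem:rigid}, in direction $v_i$, gives
\begin{equation}\label{eq:chain}
\|(f_t-f_{t_i[s_{v_i}(t)]})1_{F_i}\|\le4\eps\qquad(t\in A).
\end{equation}
We take $g_t^i=f_{t_i[s_{v_i}(t)]}1_{E_i}$.

Now let $x$ lie in none of the $F_i$. Since the process has stopped, each wide vertex has $\mu_a\le\delta^{-1}\sum w_i\cdot a$. Each other vertex has $|(t-t_0)\cdot a|\le3\delta\,t_0\cdot a$. Writing $x$ as a convex combination of vertices gives
\[
|(t-t_0)\cdot x|\le k/(\delta n)+3\delta\,t_0\cdot x.
\]
Moreover $(t-t_0)\cdot x=u_t\cdot x+O(1/n)$. Let $E_0$ consist of these $x$ with $t_0\cdot x\le L$, and define $g^0_t$ by 3). On $E_0$ we get $|u_t\cdot x|=O(\eps)$ and $f_t=g_t^0+O(1/n)$. At the remaining points $f_t=O(1/n)$.
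\end{IEEEproof}

Say that a pseudometric space has \emph{polynomial growth} if each subset of diameter at most $r$, $r\ge1$, splits into $O(r^c)$ parts of diameter at most $\eta/4$. In Lemma \ref{lem:dec}, the set $A$ has polynomial growth for each pseudometric $\|g_t^i-g_{t'}^i\|$. For $i\ge1$ the functions are totally ordered. For $i=0$ the distance is within a factor two of a seminorm of $u_t-u_{t'}$. Intersecting sufficiently fine partitions shows that $A$ also has polynomial growth for $\rho$.

\subsection{Most points have quiet neighborhoods}

Call the integer powers of $1+\delta/4$ \emph{grid values}. For each direction $v$ and each $\ell\in\mathcal L$, take the points $\ell+sv$ where $s$ is a mark of $\ell$, or a grid value within a factor $n^5$ of such a mark. Take one further point for which $f_{\ell+sv}$ is within $\eps$ of its limit as $s\to\infty$. Together these points form a set $\mathcal E$ of size at most $L^{O(1)}|\mathcal L|$. A point of $K$ is \emph{typical} if its distance from $\mathcal E$ exceeds $L^2$.

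\begin{lemma}\label{lem:count}
A finite $\eta/3$-separated subset of $K$ has at most $L^{O(1)}S_n$ points that are not typical.
\end{lemma}

\begin{IEEEproof}
First discard every $t$ that has, in some direction, a mark $s$ with $\rho(t,t[s])\le L^3$. For given $v$, $\ell$ and $s$, the discarded points are within $\eps$ of a totally ordered set of diameter $O(L^3)$. So at most $L^{O(1)}|\mathcal L|$ points are discarded in all.

Let $A$ consist of the remaining points within $L^2$ of one given point of $\mathcal E$. By (\ref{eq:bd}) it suffices to show that $|A|\le L^{O(1)}$. Put $\sigma_v=\max_As_v$. Consider the hyperplanes $t\cdot a=s\,v\cdot a$, for all $a$, $v$ and grid values $s\in[\sigma_v/n^5,\sigma_v]$. There are $L^{O(1)}$ of them and the dimension is fixed. So their sign patterns divide $A$ into $L^{O(1)}$ parts.

Each part $A'$ is quiet. Indeed, let $v$ be wide on $A'$, with maximal level $\sigma'$. Then $\sigma'<\sigma_v/n^4$, since otherwise one of the grid values would separate two levels in $A'$. If $t\in A'$ had a mark $s\in[s_v(t),n^2\sigma']$, then (\ref{eq:slide}) would give $\rho(t,t[s])\le2L^2+\eps$, and $t$ would have been discarded. Polynomial growth now gives $|A'|\le L^{O(1)}$.
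\end{IEEEproof}

\begin{lemma}\label{lem:typ}
Let $t_0$ be typical and $B=\{t\in K\mid\rho(t,t_0)\le L\}$. Then $B$ is compact and quiet. For every direction that is wide on $B$,
\begin{equation}\label{eq:straight}
\rho(t,t+\delta\sigma_vv)=O(L)\qquad(t\in B).
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $s_v$ were unbounded on $B$, then (\ref{eq:slide}) would give $\rho(t_0,t_0[s])\le L+\eps$ for all large $s$. This puts $t_0$ within $L+3\eps$ of $\mathcal E$. So all levels are bounded, and $B$ is compact by (\ref{eq:dir}).

Let $v$ be wide and $\sigma=\sigma_v$. Join points of $B$ of minimal and maximal level by a segment. Along it $f_t$ stays pointwise between its values at the ends, so the segment lies within $3L$ of $t_0$. It contains points $y,y'$ whose levels are consecutive grid values $s<s'$ in $[(1-\delta)\sigma,\sigma]$. Neither has a mark in $[s,n^2\sigma]$, for it would then be within $\eps$ of $\mathcal E$. Lemma \ref{lem:rigid} compares $y'[s]$ with $y$ on $F$, and $|f_{y'[s]}-f_{y'}|\le1/n$ outside $F$. Hence
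\[
\rho(y'[s],y')\le\rho(y,y')+5\eps=O(L).
\]
The function $t\mapsto\rho(t,t+(s'-s)v)$ equals $\|f_t(1-e^{-(s'-s)v\cdot x})\|$ and so is 1-Lipschitz. It is therefore $O(L)$ on $B$. Since $s'-s\ge\delta\sigma/5$, five such steps give (\ref{eq:straight}).

Suppose that $t\in B$ has a mark $s^*\in[s_v(t),n^2\sigma]$. If $s^*\le\sigma/n^2$, then (\ref{eq:slide}) puts $t[s^*]$ within $O(L)$ of $t_0$. Otherwise move $t$ to level $\max(s_v(t),\sigma/n^2)$, and then up to the next grid value. By (\ref{eq:slide}) and (\ref{eq:straight}) it travels a distance $O(L)$, and its new level is within a factor $n^5$ of $s^*$. In both cases $t_0$ is within $O(L)$ of $\mathcal E$, a contradiction.
\end{IEEEproof}

Lemma \ref{lem:dec} thus applies to $B$. Its factors can moreover be varied independently.

\begin{lemma}\label{lem:mix}
Fix $r$, and apply Lemma \ref{lem:dec} to the ball $B$ around a typical point $t_0$. For any $t^0,\dots,t^k$ within $r$ of $t_0$, there is $t\in B$ with $\|f_t-\sum_ig^i_{t^i}\|=O(\eps)$.
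\end{lemma}

\begin{IEEEproof}
Start at $t^0$. For $i=k,k-1,\dots,1$, move the current point $t$ along $v_i$ to the level of $t^i$. While the moving point stays in $B$, its function changes by at most $1/n$ outside $F_i$. On $F_i$ it follows the totally ordered family in (\ref{eq:chain}). Its displacement is thus at most $\rho(t,t^i)+O(\eps)$. This is bounded, so by continuity the point never leaves $B$. The move in direction $v_i$ produces the required function on $E_i$, up to $O(\eps)$. It has negligible effect on $E_j$ for $j>i$ and outside $\bigcup_jF_j$, because these sets miss $F_i$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}

We keep $\eta$ and a large number $G$ fixed while $n\to\infty$. By $o_G(1)$ we mean a quantity, independent of $n$, that tends to zero as $G\to\infty$ for fixed $\eta$.

\emph{Step 1: a net in the cone.} Let $\Gamma$ be a maximal $\eta n^{-1/2}$-separated set of parameters, and let $W=n^{3/4}$. Let $\mathcal N$ consist of the $t$ with $f_t^2\nu=\lambda P_\beta$, where $\beta\in\Gamma$ and $\lambda$ runs through $[n,n+W]$ in steps of $\eta\sqrt n$. By Lemma \ref{lem:poly} we have $f_t^2\le1/2$, so $\mathcal N\subset K$. The set $\mathcal N$ is $\eta/3$-separated and has $n^{O(1)}$ points.

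Split its Shtarkov integral according to the number $m\in[n,n+W]$ of Poisson points. Stirling's formula, the bound $S_m(\Gamma)\ge S_n(\Gamma)$ and Lemma \ref{lem:net} give
\begin{equation}\label{eq:low}
\log S(\mathcal N)\ge R_n+\log\frac W{\sqrt{2\pi n}}-17(d+1)\eta^2-o(1).
\end{equation}
Let the \emph{weight} of $t\in\mathcal N$ be the probability under $t$ that maximum likelihood over $\mathcal N$ selects $t$, with ties broken in a fixed order. The weights are at most one and sum to $S(\mathcal N)$. The Shtarkov integral of a subset is at least its weight. Since $S(\mathcal N)\ge cn^{1/4}S_n$, Lemma \ref{lem:count} shows that the typical points carry a fraction $1-o(1)$ of the weight.

\emph{Step 2: separated groups.} In a finite weighted space of polynomial growth there are subsets of diameter at most $G^2$, at mutual distance at least $G$, that carry a fraction $1-o_G(1)$ of the weight. This is the ball-growing argument of \cite{Awe}. Choose a center whose unit ball has maximal weight. Its ball of radius $G^2/2$ is at most $G^{O(1)}$ times as heavy. So among the radii $1,1+G,1+2G,\ldots\le G^2/2$, two consecutive ones give balls whose weight ratio is $1+O(G^{-1}\log G)$. Keep the smaller ball, delete the larger from the space, and repeat.

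Apply this to the typical points of $\mathcal N$, with $G^3$ in place of $G$. In each resulting subset choose a point $t_0$, and apply Lemma \ref{lem:dec} to its ball $B$. Subdivide the subset by applying the same argument, with $G$, to each of the $k+1$ pseudometrics $\|g_t^i-g_{t'}^i\|$ in turn. We obtain groups $A_j$, each with at most $G^{O(1)}$ points, such that
\begin{equation}\label{eq:groups}
\sum_jS(A_j)\ge(1-o_G(1)-o(1))\,S(\mathcal N).
\end{equation}

Let $A_j^+$ be the family of points given by Lemma \ref{lem:mix}, one for each $(k+1)$-tuple from $A_j$. It has at most $G^{O(1)}$ members, all within $O(G^2)$ of $A_j$. Two groups are either at distance at least $G^3$, or belong to the same ball and are $G$ apart in one factor. So different families $A_j^+$ are at distance at least $G-1$.

\emph{Step 3: one group.} First, $k\le d$. At a vertex $a$ where $f_{t_0}$ is largest we have $\alpha/4\le f_{t_0}(a)^2\le1/2$. If $k=d+1$, then (\ref{eq:basis}) with $z=t_0$ has $u=0$, so $w_i\cdot a\ge c>0$ for some $i$. The atom $a$ alone then gives $\rho(t_0,t_0+\delta w_i)\ge c'\delta\sqrt n$, contrary to (\ref{eq:straight}).

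Let $\mathcal G^i$ be the family of Poisson processes with intensities $(g_t^i)^2\nu$, $t\in A_j$. The sets $E_i$ are disjoint. So $A_j^+$ agrees member by member with the product $\mathcal G=\prod_i\mathcal G^i$, up to $O(\eps)$ in total variation. In the same sense $A_j$ agrees with a subfamily of $\mathcal G$. For families of bounded size, $S$ and $C$ are uniformly continuous in total variation. Thus $C(A_j^+)=C(\mathcal G)+o(1)$ and $S(A_j)\le S(\mathcal G)+o(1)$.

For $i\ge1$ the family $\mathcal G^i$ lies in a 1-dimensional exponential family, so $\log S-C\le1$ by Lemma \ref{lem:basic}. For $\mathcal G^0$, put $\nu_0=f_{t_0}^21_{E_0}\nu$ and let $X$ be a Poisson process of intensity $\nu_0$. The log-likelihood ratio of $t$ against $\nu_0$ is
\[
-2\int u_t\cdot x\,d(X-\nu_0)-2\int(u_t\cdot x)^2d\nu_0+o(1).
\]
The variances are bounded because $\rho(t,t_0)\le G^6$, and the jumps $u_t\cdot x$ tend uniformly to zero. Take any sequence of groups with $n\to\infty$. Along a subsequence their size and $k$ are constant and the covariance matrices converge. By the central limit theorem the likelihood ratios then converge jointly to those of a Gaussian location family of dimension at most $d+1-k$.

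For finite experiments this implies convergence in Le Cam's distance \cite{LeC}: each experiment can be obtained from the other by a Markov kernel, with vanishing error in total variation. Markov kernels increase neither $S$ nor $C$, so both converge. By Lemma \ref{lem:basic}, $\mathcal G^0$ has $\log S-C\le(d+1-k)/2+o(1)$, uniformly in $j$. Adding the factors and using $k\le d$, we get
\begin{equation}\label{eq:local}
C(A_j^+)\ge\log S(A_j)-d-\tfrac12-o(1).
\end{equation}

\emph{Step 4: combining the groups.} Draw $j$ with probability proportional to $e^{C(A_j^+)}$. Then draw $t$ from a capacity-achieving prior on $A_j^+$, and observe its Poisson process $X$. By the chain rule,
\begin{equation}\label{eq:info}
I(t;X)=\log\sum_je^{C(A_j^+)}-H(j\mid X).
\end{equation}
We bound the conditional entropy by affinities, as in \cite{HO}. Replace the posterior of $j$ by the distribution proportional to the sum of the square roots of the likelihoods in $A_j^+$. The inequality $\log(1+z)\le z$ gives
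\[
H(j\mid X)\le\max_j\max_{t\in A_j^+}\sum_{j'\ne j}\sum_{t'\in A_{j'}^+}e^{-\rho(t,t')^2/2}.
\]
All distances here are at least $G-1$. For $G-1\le r\le L/2$, polynomial growth around a typical point shows that at most $r^{O(1)}$ of them are at most $r$. The remaining terms contribute at most $n^{O(1)}e^{-L^2/8}$. Hence $H(j\mid X)\le o_G(1)+o(1)$.

\emph{Step 5: back to $n$ observations.} Every input has total intensity $\|f_t\|^2$ within $O(G^2\sqrt n)$ of $[n,n+W]$. The number $m$ of points of $X$ therefore lies in a fixed interval of length $W+2n^{0.6}$, except with probability $o(1/n)$. Its mean is $O(n)$, so $H(m)\le\log W+o(1)$. The entropy of the Poisson distribution gives $H(m\mid t)=\frac12\log(2\pi en)+o(1)$.

Given $m$ and $t$, the points are an i.i.d.\ sample from some $P_\beta$. Using $C_n=O(\log n)$, we get
\[
I(t;X\mid m)\le\mathbb E\,C_m\le C_n\,\mathbb E\max(1,m/n)=C_n+o(1).
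\]
Therefore
\[
I(t;X)\le C_n+\log\frac W{\sqrt{2\pi n}}-\frac12+o(1).
\]
Comparison with (\ref{eq:low})--(\ref{eq:info}) yields
\[
\limsup_{n\to\infty}\,(R_n-C_n)\le d+17(d+1)\eta^2+o_G(1).
\]
Let $G\to\infty$ and then $\eta\to0$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sharp}}

By taking products it suffices to treat $d=1$. Like the exponentiated Cauchy example of \cite{GH}, the family spreads its mass over many scales. Let $Q$ be proportional to the measure with mass one at zero and mass $\omega_j=1/(j\log^2j)$ at $2^{-j}$, $j\ge2$. The support is bounded, so the family is regular. Shift $\psi$ so that $\psi(-\infty)=0$. For $\beta=-2^j$ with real $j\to\infty$, summing over the atoms gives $\psi(\beta)\sim1/\log j$ and
\[
\psi(\beta)-\psi(2\beta)=O(\omega_j),\qquad\beta^2\psi''(\beta)=O(\omega_j).
\]
Put $j_n=n/\log^{3/2}n$, $\beta_n=-2^{j_n}$ and $Y=n\psi(\beta_n)$. Then $Y\sim n/\log n$ and $n\omega_{j_n}\to0$.

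On an interval of parameters, the maximum likelihood is at most the likelihood at one point plus the integral of the absolute derivative. By the Cauchy--Schwarz inequality, the Shtarkov integral of the interval is at most
\begin{equation}\label{eq:SJ}
1+\sqrt n\int\sqrt{\psi''(\beta)}\,d\beta.
\end{equation}
For $[\beta_n,\infty)$ this is $O(\sqrt{nj_n}/\log n)=o(Y)$.

Index the parameters $\beta\le\beta_n$ by $y=n\psi(\beta)\in(0,Y]$, and let $q_y$ be the density of $n$ observations. The data are nonnegative, so $q_{y-b}\le e^bq_y$ for $0<b<y$. The range $y\le z$ therefore has Shtarkov integral at most $e\lceil z\rceil$.

Fix $b>0$, and let $\beta'$ correspond to $y-b$. Under $q_y$ the variable $U=e^{-b}q_{y-b}/q_y$ lies in $[0,1]$ and has mean $e^{-b}$. Furthermore
\[
\mathbb E\,U^2=e^{n\psi(2\beta'-\beta)-y}\ge e^{n\psi(2\beta')-y}=e^{-b-o(1)}.
\]
So $U$ converges to a Bernoulli variable with mean $e^{-b}$, uniformly in $y\in(b,Y]$. This has two consequences.

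First, the total variation distance between $q_{y-1}$ and $q_y$ tends to $1-1/e$. By (\ref{eq:tau}) we get $S_n\ge cY$. With the upper bounds above, $R_n=\log Y+O(1)$. In view of (\ref{eq:SJ}), this forces $J=\infty$.

Second, under $q_y$ the nonnegative log ratio of the maximum likelihood to $q_y$ is at least $b-o(1)$ with probability at least $e^{-b}-o(1)$. Integrating over $b$ shows that its mean is at least $1-o(1)$, uniformly in $y\in[\sqrt Y,Y]$. On this range the normalized maximum likelihood distribution thus has redundancy at most $R_n-1+o(1)$. The other parameters have Shtarkov integral $o(Y)$. Subadditivity gives $e^{C_n}\le(e^{-1}+o(1))S_n$, and with Theorem \ref{thm:main} we conclude that $R_n-C_n\to1$.\hfill$\blacksquare$

\end{document}
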